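\documentclass[reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm,mathrsfs,a4wide}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\M}{\mathcal M}
\newcommand{\D}{\mathbf D}
\newcommand{\w}{\mathbf w}
\newcommand{\Cost}{\mathscr C}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\title[The cost of a long Jordan block]{The cost of controlling a system of degenerate parabolic equations with a long Jordan block}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the cost of null controls for systems built on the operator $(x^\alpha y_x)_x$, $0\le\alpha<2$, whose diffusion matrix is a Jordan block of large size $n$ with real eigenvalue $d>0$. The control region is a non-dense finite union of intervals. If all equations are controlled and there is no zero order coupling, the cost is bounded for $d>1$, and its logarithm is of order $\sqrt n$ for $d\le1$. For $d<1$ we find the exact constant. For the worst constant coupling of a given size, the order becomes $n/\log n$ if $d=1$ and $d^{-n/2}$ if $d<1$. Without zero order coupling, we also treat every choice of controlled equations allowed by Kalman's condition. One step is to compute the optimal asymptotic constant in the spectral inequality for the degenerate operator.
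\end{abstract}

\maketitle

\section{Introduction and main results}

This paper deals with the system of $n$ degenerate parabolic equations
\begin{equation}\label{sys}
\begin{cases}
\partial_tY=(\D\M+A)Y+Bv\mathbf 1_\omega&\text{in }(0,T)\times(0,1),\\
\mathbf CY=0&\text{on }(0,T)\times\{0,1\},\\
Y(0,\cdot)=Y_0&\text{in }(0,1),
\end{cases}
\end{equation}
for large $n$. The following assumptions hold throughout.
\begin{itemize}
\item $\M y=(x^\alpha y_x)_x$ with $0\le\alpha<2$. The condition $\mathbf CY=0$ means $Y(0)=Y(1)=0$ if $\alpha<1$, and $(x^\alpha Y_x)(0)=Y(1)=0$ if $\alpha\ge1$.
\item $\omega$ is a nonempty finite union of open subintervals of $(0,1)$ and is not dense in $(0,1)$.
\item $\D=dI-N$, where $d>0$, $Ne_j=e_{j+1}$ for $j<n$, and $Ne_n=0$. Up to the order and the signs of the basis vectors $e_j$, this is the Jordan block of size $n$ with eigenvalue $d$.
\item $A$ is a constant real matrix. The columns of $B$ are the vectors $e_i$, $i\in\mathcal I$, where $1\in\mathcal I\subset\{1,\dots,n\}$.
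\end{itemize}
Thus $\mathcal I$ is the set of controlled equations. For $A=0$, Kalman's condition is exactly $1\in\mathcal I$. Let $r$ be the largest difference between consecutive elements of $\mathcal I\cup\{n+1\}$. It is the least integer for which $(B|\D B|\cdots|\D^{r-1}B)$ has rank $n$. One has $r=1$ if $B=I$, and $r=n$ for a single control.

The \emph{cost} $\Cost$ is the least constant such that every $Y_0\in L^2(0,1)^n$ can be driven to $Y(T)=0$ with $\|v\|_{L^2((0,T)\times\omega)}\le\Cost\|Y_0\|_{L^2(0,1)}$. Vectors are measured in the Euclidean norm and matrices in the operator norm. By duality, $\Cost$ is the best constant in
\begin{equation}\label{obs}
\|z(T)\|_{L^2(0,1)}\le\Cost\,\|B^*z\|_{L^2((0,T)\times\omega)},\qquad \partial_tz=(\D^*\M+A^*)z,\quad \mathbf Cz=0.
\end{equation}

In the nondegenerate case, a Kalman condition for null controllability was found by Ammar-Khodja, Benabdallah, Dupaix and Gonz\'alez-Burgos \cite{ABDG} for diagonalizable $\D$. Fern\'andez-Cara, Gonz\'alez-Burgos and de Teresa \cite{FGT} allowed Jordan blocks of size at most four, and Lissy and Zuazua \cite{LZ} allowed any size. Recent papers treat measurable control sets \cite{CL}, time-dependent systems \cite{ALL}, and the sharp cost when the principal coupling tends to zero \cite{Zhu}.

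For degenerate systems, Ait Ben Hassi, Fadili and Maniar \cite{AFM} give the Kalman condition with no bound on the size of the blocks. For one degenerate equation, the cost is studied in \cite{CMV} and spectral inequalities are proved in \cite{BP,BPS}.

The removal of the bound on the blocks in \cite{AFM} suggests a question: \emph{what does a long Jordan block cost?} The works above keep the number of equations fixed, and to our knowledge the growth of $\Cost$ with $n$ has not been determined, even for $\alpha=0$.

The answer involves three quantities. With $\lambda_1$ the first eigenvalue of $-\M$, put
\[
\Phi(r)=r\log\frac{4r}{e\lambda_1T}.
\]
For $0<d<1$, put
\begin{equation}\label{sigma}
\sigma(d)=\frac{2\kappa}{\sin\vartheta}\tan\frac{\kappa\vartheta}2,\qquad \vartheta=\arccos d,\quad \kappa=\frac{\pi}{\pi-\vartheta}.
\end{equation}
Finally, let $E=\{\cos(\pi x^{1-\alpha/2}):x\in\overline\omega\}$. Let $G_E$ be the Green function of $\C\setminus E$ with pole at infinity, extended by zero on $E$, and put
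\begin{equation}\label{gamma}
\gamma(\omega)=\frac{2}{\pi(2-\alpha)}\max_{[-1,1]}G_E>0.
\end{equation}
If $\omega$ is an interval, then $E=[t_1,t_2]$ and the maximum equals $\operatorname{arcosh}\frac{2+|t_1+t_2|}{t_2-t_1}$.

The letters $c,C$ denote positive constants. They may depend on $\alpha,\omega,T,d$ and on other fixed parameters, but never on $n$ or $\mathcal I$. Our main result is the following.

\begin{theorem}\label{main}
Let $A=0$ and $\varepsilon>0$.
\begin{enumerate}
\item[(i)] If $d>1$, then $|\log\Cost-\Phi(r)|\le\varepsilon r+C$.
\item[(ii)] If $0<d\le1$, then
\[
\max\{\Phi(r)-\varepsilon r,\ c\sqrt n\}-C\le\log\Cost\le\Phi(r)+\varepsilon r+C\sqrt n.
\]
\item[(iii)] If $0<d<1$ and $n\to\infty$ with $r\log r=o(\sqrt n)$, then
\[
\log\Cost\sim\gamma(\omega)\sqrt{\frac{\sigma(d)\,n}{T}}.
\]
\end{enumerate}
\end{theorem}

So the cost stays bounded as $n\to\infty$ if and only if $d>1$ and $r$ stays bounded. With one control, $\Cost^{1/n}\sim4n/(e\lambda_1T)$ for every $d$ and $\omega$. As an example of (iii), take $\alpha=1$, $\omega=(\frac14,1)$, $d=\frac12$ and $B=I$. Then
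\[
\log\Cost\sim\frac4\pi\log(1+\sqrt2)\,\Big(\frac{2\sqrt3\,n}{T}\Big)^{1/2}.
\]

For $d\le1$, a coupling matrix of any fixed size, however small, can change the order of growth.

\begin{theorem}\label{coupled}
Let $B=I$ and $\mu>0$, and let $\Cost^\mu$ be the supremum of the cost over $\|A\|\le\mu$. If $d>1$, then $\Cost^\mu$ is bounded in $n$. Otherwise, for large $n$,
\[
c\,\frac n{\log n}\le\log\Cost^\mu\le C\frac n{\log n}\quad\text{if }d=1,\qquad
c\,d^{-n/2}\le\log\Cost^\mu\le C\,d^{-n/2}\quad\text{if }0<d<1.
\]
Both lower bounds hold for the rank one matrix $A=\mu e_1e_n^*$.
\end{theorem}

The coercivity of $\D$, assumed in the main theorem of \cite{AFM}, holds if and only if $d>\cos\frac\pi{n+1}$. For $d<1$ and large $n$ it holds only after a diagonal rescaling of the unknowns. Such a rescaling preserves null controllability but changes the cost, which we always measure in the Jordan basis. We do not determine the constant in front of $\sqrt n$ for $d=1$ (see Remark \ref{jump}), nor the constants in Theorem \ref{coupled}.

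Part (iii) comes from a sharp transition at the eigenvalue $\sigma(d)n/T$ of $-\M$. Below it, the block can imitate an equation without diffusion, up to an exponentially small error. Above it, each mode can be controlled at an exponentially small cost. Hence $\Cost$ is essentially the best constant in the Lebeau--Robbiano spectral inequality at that level. It is known from \cite{BPS} that this constant is at most $Ce^{C\sqrt\Lambda}$ at level $\Lambda$. Theorem \ref{spec} shows that it equals $e^{(\gamma(\omega)+o(1))\sqrt\Lambda}$.

We borrow several classical ideas: the iteration of Lebeau and Robbiano \cite{LR}, applied to systems in \cite{LZ}; the role of the index $r$ in the cost \cite{Sei}; the approximate eigenvectors and the corner perturbation of a Jordan block \cite{TE}; restricted range inequalities for weighted polynomials \cite{ST}; and functional calculus through the wave equation \cite{CGT}.

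Section 2 recalls well-posedness and bounds the free evolution. Section 3 treats the spectral inequality for one equation. Section 4 contains estimates for a single mode and the iteration. Theorem \ref{main} is proved in Section 5 and Theorem \ref{coupled} in Section 6.

\section{Well-posedness of the problem}

The operator $-\M$ is the Friedrichs extension of its restriction to $C_c^\infty(0,1)$. It has an orthonormal basis of eigenfunctions $\w_k$, with simple eigenvalues $\lambda_k$ given by
\begin{equation}\label{eig}
\sqrt{\lambda_k}=\tfrac{2-\alpha}2\,j_{\nu,k}=\tfrac{2-\alpha}2\,\pi k+O(1),\qquad \nu=\tfrac{|1-\alpha|}{2-\alpha}.
\end{equation}
Here $j_{\nu,k}$ are the positive zeros of the Bessel function $J_\nu$; see \cite{BP,CMV} and their references.

Put $\ell(x)=\int_0^xy^{-\alpha/2}dy$. Suppose that $f$ is supported at distance at least $L$ from $\omega$, for the distance $|\ell(x)-\ell(y)|$. The Davies--Gaffney estimate and the equivalent finite speed of propagation \cite{Sik} give
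\begin{equation}\label{DG}
\|e^{t\M}f\|_{L^2(\omega)}\le e^{-L^2/(4t)}\|f\|,\qquad \cos(t\sqrt{-\M})f=0\ \text{ in }\omega\ \text{ for }|t|<L.
\end{equation}
Since $\omega$ is not dense, we can fix $L>0$ and $\chi\in C_c^\infty(0,1)$ supported at distance at least $L$ from $\omega$, with $\|\chi\|=1$.

The operator $\D\M+A$ generates an analytic semigroup on $L^2(0,1)^n$, because the eigenvalue of $\D$ is positive; see \cite[Theorem 2.1]{AFM}. The coefficients $Y_k=\int_0^1Y\w_k$ and $v_k=\int_\omega v\w_k$ solve
\begin{equation}\label{mode}
Y_k'=-(\lambda_k\D-A)Y_k+Bv_k.
\end{equation}
Since $\|N\|\le1$,
\begin{equation}\label{energy}
\|e^{-t(\lambda\D-A)}\|\le e^{((1-d)\lambda+\|A\|)t}\qquad(\lambda,t\ge0).
\end{equation}
For $d\le1$ we need another bound.

\begin{proposition}\label{decay}
Let $0<\rho<d\le1$, and let $\lambda>0$ satisfy $\lambda\ge2\|A\|\sum_{j=1}^n\rho^{-j}$. Then
\[
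\|e^{-t(\lambda\D-A)}\|\le2\rho^{-n}e^{-(d-\rho)\lambda t}\qquad(t\ge0).
\]
\end{proposition}

\begin{proof}
We have $e^{(d-\rho)t}\|e^{-t\D}\|\le e^{-\rho t}\sum_{j<n}t^j/j!$. The right side is at most $\rho^{-n}$, and its integral over $(0,\infty)$ is $\sum_{j=1}^n\rho^{-j}$. By Duhamel's formula, $h(t)=e^{(d-\rho)\lambda t}\|e^{-t(\lambda\D-A)}\|$ satisfies $h(t)\le\rho^{-n}+\frac12\sup_{[0,t]}h$.
\end{proof}

\section{Spectral estimates for one equation}

For $\Lambda\ge\lambda_1$, let $S(\Lambda)$ be the best constant in
\[
\|f\|_{L^2(0,1)}\le S(\Lambda)\|f\|_{L^2(\omega)},\qquad f\in\operatorname{span}\{\w_k:\lambda_k\le\Lambda\}.
\]

\begin{theorem}\label{spec}
One has $\log S(\Lambda)\sim\gamma(\omega)\sqrt\Lambda$ as $\Lambda\to\infty$.
\end{theorem}

The extremal sums are exponentially small on $\omega$, so the usual asymptotics of each $\w_k$ are too rough. We compare determinants of eigenfunctions instead.

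Let $\phi=\pi x^{1-\alpha/2}\in(0,\pi)$. The unitary map $y\mapsto(dx/d\phi)^{1/2}y$ turns $-\M$ into a positive multiple of the first of the two operators
\[
H_1=-\partial_\phi^2+\frac{\nu^2-\frac14}{\phi^2},\qquad H_0=-\partial_\phi^2+\frac{\nu^2-\frac14}{4\sin^2(\phi/2)}.
\]
Both are Friedrichs extensions from $C_c^\infty(0,\pi)$, and $W=H_1-H_0$ is a smooth function on $[0,\pi]$. Let $u^i_k$, $k\ge1$, be the normalized eigenfunctions of $H_i$. By \cite[\S4.24]{Sze}, $u^0_k$ is a multiple of $p(\phi)P_{k-1}^{(\nu,1/2)}(\cos\phi)$, where $P^{(\nu,1/2)}_{k-1}$ is a Jacobi polynomial and
\[
p(\phi)=\sin^{\nu+1/2}(\phi/2)\cos(\phi/2).
\]
For $K\ge1$, put $\Psi_i(\phi_1,\dots,\phi_K)=\det\big(u_k^i(\phi_j)\big)_{j,k\le K}$.

\begin{proposition}\label{slater}
The function $\Psi_1$ has no zero in $\Delta=\{0<\phi_1<\dots<\phi_K<\pi\}$. On $\Delta$, the function $\log|\Psi_1/\Psi_0|$ is Lipschitz for the norm $|\phi|_1=\sum|\phi_j|$, with the constant $2\|W'\|_\infty$, which is independent of $K$.
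\end{proposition}

\begin{proof}
We couple two diffusion processes. This is a known way to estimate ground states; see for instance \cite{GLL}.

\smallskip\noindent
\textbf{Step 1:} \emph{Ground states.} Let $\mathbf H_i$ be the sum of $K$ copies of $H_i$, one in each variable, acting on antisymmetric functions on $(0,\pi)^K$. Its lowest eigenvalue $E_i$ is simple, with eigenfunction $\Psi_i$. Antisymmetrized products of test functions are a core for its form, and they vanish on the diagonals. Hence restriction to $\Delta$ identifies $\mathbf H_i$ with the Friedrichs extension from $C_c^\infty(\Delta)$. Since $|\Psi_i|$ also minimizes the Rayleigh quotient on $\Delta$, we may assume $\Psi_i\ge0$ there.

By Vandermonde's formula, $\Psi_0$ is a positive multiple of
\[
\prod_jp(\phi_j)\prod_{j<k}\sin\frac{\phi_k-\phi_j}2\,\sin\frac{\phi_k+\phi_j}2.
\]
Put $U=-\log\Psi_0$ and $a^\pm_{jk}=\big(4\sin^2\frac{\phi_j\pm\phi_k}2\big)^{-1}$. Then
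\[
\partial_j\partial_kU=a_{jk}^+-a_{jk}^-\quad(j\ne k),\qquad \partial_j^2U=-(\log p)''(\phi_j)+\sum_{k\ne j}(a^+_{jk}+a^-_{jk}).
\]
As $-(\log p)''\ge\frac14$, we obtain
\begin{equation}\label{dom}
\partial_j^2U-\sum_{k\ne j}|\partial_j\partial_kU|\ge\tfrac14\quad\text{in }\Delta.
\end{equation}

\noindent
\textbf{Step 2:} \emph{A representation formula.} The operator $\Psi_0^{-1}(\mathbf H_0-E_0)\Psi_0$ on $L^2(\Delta,\Psi_0^2d\phi)$ is associated with the closure of the form $\int|\nabla F|^2\Psi_0^2$ on $C^\infty_c(\Delta)$. Its semigroup is therefore that of the diffusion
\[
dX=\sqrt2\,d\mathsf B-2\nabla U(X)\,dt,
\]
killed on leaving $\Delta$, where $\mathsf B$ is a Brownian motion in $\R^K$; see \cite{FOT}. This semigroup fixes the constant $1$. So, from almost every starting point, $X$ almost surely stays in $\Delta$ for all time. The Feynman--Kac formula for the bounded potential $\sum_jW(\phi_j)$ gives
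\[
F_t(\phi):=\frac{e^{-t(\mathbf H_1-E_0)}\Psi_0}{\Psi_0}(\phi)=\mathbb E_\phi\exp\Big(-\int_0^t\sum_jW(X_j(s))\,ds\Big)\quad\text{a.e.}
\]

\noindent
\textbf{Step 3:} \emph{Coupling.} Let $X$ and $\tilde X$ start from two such points $\phi$ and $\tilde\phi$, with the same Brownian motion. Since $\Delta$ is convex, $(X-\tilde X)'=-2\mathsf H(t)(X-\tilde X)$, where $\mathsf H(t)$ is an average of Hessians of $U$. By \eqref{dom},
\[
|X(t)-\tilde X(t)|_1\le e^{-t/2}|\phi-\tilde\phi|_1.
\]
Consequently
\[
F_t(\phi)\le\exp\big(2\|W'\|_\infty|\phi-\tilde\phi|_1\big)F_t(\tilde\phi).
\]
We have $\int_\Delta\Psi_0\Psi_1>0$. Hence $e^{t(E_1-E_0)}\Psi_0F_t$ tends to a positive multiple of $\Psi_1$ in $L^2(\Delta)$ as $t\to\infty$, and almost everywhere along a sequence. The last inequality thus holds for $\Psi_1/\Psi_0$ almost everywhere, and then everywhere by continuity.
\end{proof}

\begin{proof}[Proof of Theorem \ref{spec}]
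Let $\omega'\subset(0,\pi)$ be the image of $\omega$, and let $\Gamma_i$ be the Gram matrix of $u_1^i,\dots,u_K^i$ in $L^2(\omega')$. It is invertible because these functions are analytic and independent. The best constant in the spectral inequality for their span is $S_i=\|\Gamma_i^{-1}\|^{1/2}$. In particular $S(\Lambda)=S_1$ for $K=\#\{k:\lambda_k\le\Lambda\}$.

Andr\'eief's identity gives the first formula below. The second follows by expanding $\Psi_i$ in its first variable and applying the same identity to the minors:
\[
\int_{(\omega')^K}\Psi_i^2=K!\det\Gamma_i,\qquad \int_{(0,\pi)\times(\omega')^{K-1}}\Psi_i^2=(K-1)!\,\det\Gamma_i\,\operatorname{tr}\Gamma_i^{-1}.
\]
Fix $\phi'=(\phi_2,\dots,\phi_K)$ with distinct entries. Changing $\phi_1$ moves the increasing rearrangement of $(\phi_1,\phi')$ by at most $\pi$ in the norm $|\cdot|_1$. By Proposition \ref{slater}, the ratio $|\Psi_1/\Psi_0|(\cdot,\phi')$ varies by at most the factor $e^{2\pi\|W'\|_\infty}$. Moreover $\Psi_0(\cdot,\phi')$ lies in the span of $u_1^0,\dots,u_K^0$. Therefore
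\[
\int_0^\pi\Psi_1(\phi_1,\phi')^2d\phi_1\le CS_0^2\int_{\omega'}\Psi_1(\phi_1,\phi')^2d\phi_1.
\]
Integration over $\phi'\in(\omega')^{K-1}$ yields $S_1^2\le\operatorname{tr}\Gamma_1^{-1}\le CKS_0^2$. Exchanging the indices gives $S_0^2\le CKS_1^2$.

Now $S_0$ is the largest ratio of the $L^2$ norms over $[-1,1]$ and over $E$ of a polynomial of degree less than $K$, for the weight $(1-t)^\nu(1+t)^{1/2}$. Both sets are finite unions of intervals. By Markov's inequality, these norms are comparable to the uniform norms up to powers of $K$. The Bernstein--Walsh inequality states that
\[
|P(t)|\le e^{(\deg P)G_E(t)}\max_E|P|,
\]
and at each point outside $E$ the Fekete polynomials attain it up to a factor $e^{o(\deg P)}$ \cite[\S5.5]{Ran}. Thus $\log S_0\sim K\max_{[-1,1]}G_E$. Finally, $K\sim\frac{2\sqrt\Lambda}{\pi(2-\alpha)}$ by \eqref{eig}.
\end{proof}

We shall use the spectral inequality in its dual form. Given functions $f_k(t)$ for $\lambda_k\le\Lambda$, there is a control $v$ such that
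\begin{equation}\label{lift}
v_k=f_k\quad(\lambda_k\le\Lambda),\qquad \|v\|_{L^2}^2\le S(\Lambda)^2\sum_k\|f_k\|_{L^2}^2.
\end{equation}
Indeed, take $v=\sum_{j,k}(\Gamma^{-1})_{jk}f_k\w_j$, where $\Gamma$ is the Gram matrix of these $\w_k$ in $L^2(\omega)$.

\section{Some auxiliary results}

Up to a change of time scale, each mode of the adjoint system with $A=0$ solves
\begin{equation}\label{ode}
z'=-\D^*z,\qquad\text{that is,}\qquad z_j(t)=e^{-dt}\sum_{l=0}^{n-j}\frac{t^l}{l!}z_{j+l}(0).
\end{equation}
We first quantify Kalman's condition, with constants independent of $n$.

\begin{proposition}\label{kalman}
Let $\varepsilon,h_1>0$. For $0<h\le h_1$, the solutions of \eqref{ode} satisfy
\[
|z(0)|+|z(h)|\le Ch^{-1/2}\,r!\Big(\frac{4+\varepsilon}h\Big)^r\|B^*z\|_{L^2(0,h)}.
\]
\end{proposition}

\begin{proof}
By \eqref{energy} it suffices to bound $|z(0)|$. Let $f=e^{dt}B^*z$. Then $|f^{(j)}(0)|\le|z(0)|$ for all $j$. The definition of $r$ gives $|z(0)|\le\sum_{j<r}|f^{(j)}(0)|$.

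Let $\delta>0$, let $q_0\ge h_1$ be an integer, and put $q=\lceil\delta r\rceil+q_0$ and $m=r+q$. Let $P$ be the Taylor polynomial of $f$ of degree $m$. Its expansion in the Legendre polynomials of $(0,h)$ gives
\[
|P^{(j)}(0)|\le(m+1)h^{-j-1/2}\frac{(m+j)!}{j!\,(m-j)!}\|P\|_{L^2(0,h)}.
\]
The right side increases with $j\le r$, because $q\ge h$. Hence $|z(0)|\le\Theta\|P\|_{L^2(0,h)}$, where
\[
\Theta=r(m+1)h^{-r-1/2}\frac{(m+r)!}{r!\,q!}\le r(m+1)h^{-1/2}\,r!\Big(\frac4h\Big)^r\binom{2r+q}{q}.
\]
On $(0,h)$ we have $|f-P|\le e^hh^{m+1}|z(0)|/(m+1)!$. Therefore
\[
\Theta\|f-P\|_{L^2(0,h)}\le\frac{re^{h_1}h_1^{q+1}2^{2r+q}}{q!}\,|z(0)|.
\]
Since $r\le q/\delta$, the factor on the right is at most $\frac12$ for all $r$ if $q_0=q_0(\delta,h_1)$ is large. Then $|z(0)|\le2\Theta\|f\|_{L^2(0,h)}$. Finally,
\[
\binom{2r+q}q\le(1+\delta)^{2r+q}\delta^{-q}\le Ce^{r(2\delta+\delta\log(1+1/\delta))},
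\]
and we take $\delta$ small.
\end{proof}

Let $0<\tau\le T$ and apply Proposition \ref{kalman} with $h=\lambda_1\tau\le\lambda_k\tau$. By duality and rescaling of time, when $A=0$ each mode \eqref{mode} can be driven to zero in time $\tau$ with
\begin{equation}\label{modecost}
\|v_k\|_{L^2}\le\lambda_k\,\beta(\tau)\,|Y_k(0)|,\qquad \beta(\tau)=C_0\tau^{-1/2}\,r!\,(b/\tau)^r.
\end{equation}
Here $b=(4+\varepsilon)/\lambda_1$, and $C_0$ is independent of $n,\mathcal I,k,\tau$.

We next locate the transition for $0<d<1$. Let $g$ be the Green function of
\[
\Omega=\{\zeta\in\C:|\zeta|<1,\ \re\zeta<d\}
\]
with pole at $0$, so that $g(\zeta)+\log|\zeta|$ is harmonic. With the notation of \eqref{sigma}, the function
\[
\zeta\mapsto\Big(\frac{\zeta-e^{-i\vartheta}}{e^{i\vartheta}-\zeta}\Big)^\kappa
\]
maps $\Omega$ conformally onto the upper half-plane and sends $0$ to $e^{i(\pi-\kappa\vartheta)}$. Since $\kappa>1$, the gradient of $g$ is continuous up to $\partial\Omega$ and vanishes at the two corners. At the point $d+i\sin\vartheta\tanh(u/2)$ of the vertical side, the Poisson kernel of the half-plane gives
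\begin{equation}\label{grad}
|\nabla g|=\frac{\kappa\sin\kappa\vartheta}{\sin\vartheta}\cdot\frac{\cosh u+1}{\cosh\kappa u+\cos\kappa\vartheta}\le\frac{\kappa\sin\kappa\vartheta}{\sin\vartheta}\cdot\frac2{1+\cos\kappa\vartheta}=\sigma(d).
\end{equation}
Equality holds at $u=0$, that is, at $\zeta=d$.

\begin{proposition}\label{cheap}
Let $0<d<1$ and $s>\sigma(d)$. There are $c,C>0$ such that, for large $n$, the solutions of \eqref{ode} satisfy
\[
|z(t)|\le(Cr)^re^{-ct}\|B^*z\|_{L^2(0,t)}\qquad(t\ge sn+1).
\]
\end{proposition}

\begin{proof}
Put $J=\int_0^\infty|z(t)|dt$ and $R(\zeta)=\sum_{j=1}^nz_j(0)\zeta^{-j}$. From \eqref{ode},
\[
R(\zeta)=\int_0^\infty e^{t(d-\zeta)}z_1(t)\,dt\quad(\re\zeta>0),\qquad z_j(t)=\frac1{2\pi i}\oint e^{-t(d-\zeta)}\zeta^{j-1}R(\zeta)\,d\zeta,
\]
where the contour surrounds $0$. The first formula gives $|R|\le J$ on $\re\zeta=d$. On the unit circle, $|R|\le\sqrt n\,|z(0)|\le C\sqrt n\,J$, because $\|\D\|\le2$. The function $\log|R|-ng$ is subharmonic in $\Omega$. Hence $|R|\le C\sqrt n\,Je^{ng}$ in $\Omega$.

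Choose $s'\in(\sigma(d),s)$, and take as contour the boundary of $\Omega\cap\{\re\zeta<d-\delta\}$. For small $\delta>0$ we have $g\le s'\delta$ on this contour, by \eqref{grad} and the vanishing of $\nabla g$ at the corners. Therefore
\[
|z(t)|\le CnJe^{-\delta(t-s'n)}.
\]
For large $n$ and $t\ge sn$, this is at most $Je^{-2ct}$ for some $c>0$. In particular $\int_{sn}^\infty|z|\le J/2$, so that $J\le2\sqrt t\,\|z\|_{L^2(0,t)}$ for $t\ge sn$. It follows that
\[
|z(t)|\le Ce^{-ct}\|z\|_{L^2(0,t-1)}\qquad(t\ge sn+1).
\]
Proposition \ref{kalman} on the intervals $(t',t'+1)$, squared and integrated in $t'$, gives $\|z\|_{L^2(0,t-1)}\le(Cr)^r\|B^*z\|_{L^2(0,t)}$.
\end{proof}

\begin{proposition}\label{freeze}
Let $0<d<1$ and $0<s<\sigma(d)$. There are $\rho\in(d,1)$ and $c>0$ with the following property. If $F$ is entire, vanishes to order at least $n$ at $0$, and satisfies
\[
|F(\zeta)|\le e^{sn(d-\re\zeta)_+}\qquad(|\zeta|\le\rho),
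\]
then $|F(d)|\le e^{-cn}$.
\end{proposition}

\begin{proof}
We first prove the statement with $\rho=1$. Extend $g$ by odd reflection across $\re\zeta=d$. Near $d$, the case of equality in \eqref{grad} gives
\[
g(\zeta)=(d-\re\zeta)\big(\sigma(d)+O(|\zeta-d|)\big).
\]
For small $\delta>0$, the function
\[
u=\tfrac1n\log|F|+g-s(d-\re\zeta)
\]
is subharmonic in $\Omega'=\Omega\cup\{|\zeta-d|<\delta\}$. We have $u\le0$ on $\partial\Omega'\cap\partial\Omega$. On the remaining half-circle of $\partial\Omega'$ we have $|F|\le1$, and so
\[
u\le-\tfrac12(\sigma(d)-s)(\re\zeta-d).
\]
The maximum principle gives $\frac1n\log|F(d)|=u(d)\le-c$, with $c$ independent of $F$ and $n$.

Now choose $\rho<1$ so close to $1$ that $s\rho<\sigma(d/\rho)$. Apply this result to $F(\rho\zeta)$, with $d/\rho$ and $s\rho$ in place of $d$ and $s$.
\end{proof}

The last tool is the Lebeau--Robbiano iteration with explicit parameters. Here $A$ is arbitrary.

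\begin{proposition}\label{iter}
Assume that each mode can be driven to zero in each time $\tau\le T$ with the bound \eqref{modecost}, for some $b,C_0>0$. Assume also that, for some $\eta\in(0,1]$ and $P,\Lambda_*\ge0$,
\[
\|e^{-t(\lambda_k\D-A)}\|\le e^{P-\eta\lambda_kt}\qquad(t\ge0,\ \lambda_k\ge\Lambda_*).
\]
Then, for $0<\tau<T$,
\[
\Cost\le\beta(\tau)\,e^{C\sqrt\Lambda},\qquad \Lambda=\Lambda_*+\eta^{-2}+\eta^{-1}(P+r\log2r),
\]
where $C$ depends only on $\alpha,\omega,T,\tau,b,C_0$.
\end{proposition}

\begin{proof}
For $j\ge0$, put $\Lambda_j=8^jC_1\Lambda$ and $t_j=2^{-j-2}(T-\tau)$, where $C_1$ is large. Put $\tau_0=\tau$ and $\tau_j=t_j$ for $j\ge1$. At stage $j$ we start from a state $Y^j$, with $Y^0=Y_0$. We cancel the modes $\lambda_k\le\Lambda_j$ in time $\tau_j$, and then use no control during a time $t_j$. The total time is less than $T$.

By \eqref{lift}, the control of stage $j$ has norm at most $M_j\|Y^j\|$, where $M_j=S(\Lambda_j)\Lambda_j\beta(\tau_j)$. Theorem \ref{spec} and Duhamel's formula give
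\[
\log(1+M_j)\le C(1+j)r\log2r+C\sqrt{\Lambda_j},\qquad
\|Y^{j+1}\|\le e^{P-\eta\Lambda_jt_j}(1+\sqrt TM_j)\|Y^j\|.
\]
We have $\eta\Lambda_jt_j=4^{j-1}(T-\tau)C_1\eta\Lambda$ and $\eta\Lambda\ge\max\{\sqrt\Lambda,\ P+r\log2r\}$. So, if $C_1$ is large enough,
\[
(1+M_{j+1})\|Y^{j+1}\|\le\tfrac12\|Y^j\|\qquad(j\ge0).
\]
Thus $Y^j\to0$ and $\Cost\le M_0+1$. This proves the claim, since $\beta(\tau)$ has a positive lower bound independent of $r$.
\end{proof}

\section{Proof of the main result}

\begin{proof}[Proof of Theorem \ref{main}]
\textbf{Step 1:} \emph{The upper bounds in (i) and (ii).} We use Proposition \ref{iter} with $\Lambda_*=0$. If $d>1$, \eqref{energy} allows $\eta=\min\{1,d-1\}$ and $P=0$. If $d\le1$, Proposition \ref{decay} with $\rho=d/2$ allows $\eta=d/2$ and $P=Cn$. Take $b$ close to $4/\lambda_1$ and $\tau$ close to $T$. Both bounds then follow from Stirling's formula, because $\sqrt{r\log2r}=o(r)$.

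\smallskip\noindent
\textbf{Step 2:} \emph{The lower bound by $\Phi(r)$.} Choose $i\in\mathcal I$ such that the next element of $\mathcal I\cup\{n+1\}$ is $i+r$. Let $h=\lambda_1T$, and let $P$ be the Chebyshev polynomial of degree $r-1$ on $[0,h]$, with $\max_{[0,h]}|P|=1$. Let $z$ solve \eqref{ode} with $z_{i+l}(0)=P^{(l)}(0)$ for $0\le l<r$, the other initial components being zero.

Then $e^{dt}z_i=P$. The functions $e^{dt}z_j$ with $j<i$ are iterated primitives of $P$ vanishing at $0$, and $z_j=0$ for $j\ge i+r$. Hence $|B^*z|\le e^h$ on $[0,h]$, while
\[
|z(h)|\ge e^{-dh}|P^{(r-1)}|\ge\tfrac12e^{-dh}(r-1)!\,(4/h)^{r-1}.
\]
Inserting $z(\lambda_1t)\w_1(x)$ in \eqref{obs} gives $\log\Cost\ge\Phi(r)-\varepsilon r-C$ for every $d>0$. This completes (i).

\smallskip\noindent
\textbf{Step 3:} \emph{The lower bound for $d=1$.} Identify $\R^n$ with the span of the first $n$ basis vectors of $\ell^2$. Then $\D^*$ is the restriction of $I-\mathsf S$, where $\mathsf S$ is the backward shift, and $\|e^{-t(I-\mathsf S)}\|\le1$.

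Let $n\ge2$ and $\theta=n^{-1/2}$. The unit vector $\mathbf e$ proportional to $((1-\theta)^j)_{j\ge1}$ satisfies $(I-\mathsf S)\mathbf e=\theta\mathbf e$. Its projection $\mathbf e'$ on $\R^n$ satisfies $|\mathbf e-\mathbf e'|=(1-\theta)^n\le e^{-\sqrt n}$. So the adjoint solution with $z(0)=\chi\mathbf e'$ obeys
\[
\|z(t)-(e^{\theta t\M}\chi)\,\mathbf e\|\le e^{-\sqrt n}\qquad(t\ge0).
\]
Thus $\|z(T)\|\to1$ as $n\to\infty$. On the other hand, \eqref{DG} gives
\[
\|z(t)\|_{L^2(\omega)}\le e^{-L^2\sqrt n/(4T)}+e^{-\sqrt n}\qquad(0\le t\le T).
\]
By \eqref{obs}, $\log\Cost\ge c\sqrt n-C$.

\smallskip\noindent
\textbf{Step 4:} \emph{The lower bound for $d<1$.} Let $0<s<\sigma(d)$ and $\Lambda=sn/T$, with $n$ large. Choose a real sum $f=\sum_{\lambda_k\le\Lambda}f_k\w_k$ with $\|f\|=1$ and $\|f\|_{L^2(\omega)}=1/S(\Lambda)$. Let $v$ drive $Y_0=fe_1$ to zero, with $\|v\|\le\Cost$. Put
\[
V(t,x,\zeta)=\sum_{j=1}^n(Bv(t,x))_j\,\zeta^{j-1},\qquad
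F_k(\zeta)=f_k+\int_0^T\!\!\int_\omega e^{\lambda_kt(d-\zeta)}V(t,x,\zeta)\w_k(x)\,dx\,dt.
\]
The map $y\mapsto\sum_jy_j\zeta^{j-1}$ turns $\D$ into multiplication by $d-\zeta$ modulo $\zeta^n$. So the equality $Y_k(T)=0$ means that $F_k$ vanishes to order at least $n$ at $0$.

Let $\rho<1$ be given by Proposition \ref{freeze}. For $|\zeta|\le\rho$ and $\lambda_k\le\Lambda$, the Cauchy--Schwarz inequality gives
\[
|F_k(\zeta)|\le C\big(|f_k|+\|v_k\|_{L^2}\big)e^{sn(d-\re\zeta)_+}.
\]
Hence $|F_k(d)|\le Ce^{-cn}(|f_k|+\|v_k\|_{L^2})$. At $\zeta=d$ the exponential factor in $F_k$ equals $1$ for every $k$. Therefore
\[
\Big|1+\int_0^T\!\!\int_\omega V(t,x,d)f(x)\,dx\,dt\Big|=\Big|\sum_kf_kF_k(d)\Big|\le Ce^{-cn}(1+\Cost).
\]
The double integral has modulus at most $C\Cost/S(\Lambda)$. Since $S(\Lambda)=e^{O(\sqrt n)}$, we obtain for large $n$
\begin{equation}\label{low}
\Cost\ge c\,S(sn/T)\qquad(0<s<\sigma(d)).
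\end{equation}
By Theorem \ref{spec}, this completes (ii) and proves the lower bound in (iii).

\smallskip\noindent
\textbf{Step 5:} \emph{The upper bound in (iii).} Here $(Cr)^r=e^{o(\sqrt n)}$. Fix $\sigma(d)<s<s_1$, and let $c_1$ be the constant $c$ of Proposition \ref{cheap} for $s$. Choose $\tau\in(0,T/4)$ with $\tau\le c_1T/4$ and $s_1(T-2\tau)>sT$. Put $\Lambda_1=s_1n/T$. By Proposition \ref{decay}, there is $C_2>s_1/T$ such that $\Lambda_2=C_2n$ satisfies
\begin{equation}\label{tail}
\|e^{-t\lambda\D}\|\le e^{-n}\qquad(\lambda\ge\Lambda_2,\ t\ge\tau/2).
\end{equation}
Let $\|Y_0\|=1$. We build the control on four successive intervals.

On $(0,\tau)$ we cancel the modes $\lambda_k\le\Lambda_1$. By \eqref{lift} and \eqref{modecost}, the control has norm at most $M=n(Cr)^rS(\Lambda_1)$, and we may assume $M\ge1$. By \eqref{energy},
\[
|Y_k(\tau)|\le e^{\lambda_k\tau}b_k,\qquad\text{with }\sum_kb_k^2\le CM^2.
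\]

On $(\tau,T-\tau)$ we cancel the modes $\Lambda_1<\lambda_k\le\Lambda_2$, and we keep $v_k=0$ for $\lambda_k\le\Lambda_1$. For $\lambda_k>\Lambda_1$ and large $n$, we have $\lambda_k(T-2\tau)\ge sn+1$. By Proposition \ref{cheap} and duality, we can therefore take
\[
\|v_k\|_{L^2}\le\sqrt{\lambda_k}\,(Cr)^re^{-c_1\lambda_kT/2}e^{\lambda_k\tau}b_k\le\sqrt{\Lambda_2}\,(Cr)^re^{-c_1s_1n/4}b_k.
\]
Since $S(\Lambda_2)=e^{O(\sqrt n)}$, the control given by \eqref{lift} has norm at most $M$ for large $n$.

On $(T-\tau,T-\tau/2)$ we use no control. Only the modes $\lambda_k>\Lambda_2$ remain. Duhamel's formula from time $0$ and \eqref{tail} give $\|Y(T-\tau/2)\|\le CMe^{-n}$.

On $(T-\tau/2,T)$ we drive this state to zero. By Step 1, the cost in time $\tau/2$ is $e^{O(\sqrt n)}$, so the control again has norm at most $M$ for large $n$. Altogether,
\[
\Cost\le3n(Cr)^rS(s_1n/T)\qquad(s_1>\sigma(d)).
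\]
Apply Theorem \ref{spec} and let $s_1$ decrease to $\sigma(d)$. Together with \eqref{low}, this proves (iii).
\end{proof}

\begin{remark}\label{jump}
Although $\sigma(d)\to1$ as $d\to1$, formula (iii) does not extend to $d=1$. To see this, take $d=1$, $B=I$ and $\omega=(\frac12-\delta,\frac12+\delta)$. Let $Y^1$ and $Y^2$ be trajectories from $Y_0$ to $0$ with controls of minimal norm in $(\frac12,1)$ and $(0,\frac12)$ respectively. Let $\psi$ be smooth, equal to $1$ to the left of $\omega$ and to $0$ to its right. Then $\psi Y^1+(1-\psi)Y^2$ is a trajectory with control in $\omega$.

Since $\D\xi\cdot\xi\ge cn^{-2}|\xi|^2$, the energy estimate shows that the commutator terms lose only a power of $n$. By (ii), $\limsup n^{-1/2}\log\Cost$ is therefore bounded independently of $\delta$. But $\gamma(\omega)\to\infty$ as $\delta\to0$.
\end{remark}

\section{The cost for systems with a coupling matrix}

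We now take $B=I$ and $\|A\|\le\mu$. The lower bounds need functions that stay small on $\omega$ under all holomorphic spectral multipliers. Write $\Xi=\sqrt{-\M}$.

\begin{proposition}\label{packet}
There is $c_0>0$ such that, for every large $R$, there is a nonzero $f_R$ in the complex span of $\{\w_k:|\sqrt{\lambda_k}-R|\le R/8\}$ with
\[
\|h(\Xi)f_R\|_{L^2(\omega)}\le e^{-c_0R}\,\|f_R\|\max_{|\xi-R|\le R/4}|h(\xi)|
\]
for every $h$ holomorphic near the disc $|\xi-R|\le R/4$.
\end{proposition}

\begin{proof}
Let $g_R=\chi e^{iR\ell}$. Since $x^\alpha\ell'(x)^2=1$, we have $\|(\Xi^2-R^2)g_R\|\le CR$, and hence $\|(\Xi-R)g_R\|\le C$. Put
\[
q=\lfloor LR/80\rfloor,\qquad m_0(\xi)=\big(1-64(\xi-R)^2/R^2\big)_+^q,\qquad f_R=m_0(\Xi)g_R.
\]
As $R\to\infty$, $m_0$ tends to $1$ uniformly where $\xi-R$ is bounded. So $\|f_R\|\to1$.

Suppose $|h|\le1$ on the disc, and let $m=hm_0$, extended by zero to $\R$. The polynomial defining $m_0$ is bounded by $5^q$ on the disc, and it vanishes to order $q$ at $R\pm R/8$. Thus $m\in W^{q,\infty}(\R)$, and Cauchy's estimate on circles of radius $R/8$ gives
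\[
|m^{(q)}|\le q!\,(40/R)^q\le(L/2)^q.
\]
It follows that $|\widehat m(t)|\le R\,(L/(2|t|))^q$. Since $m$ is supported in $(0,\infty)$,
\[
h(\Xi)f_R=\frac1\pi\int_\R\widehat m(t)\cos(t\Xi)g_R\,dt.
\]
By \eqref{DG}, only $|t|\ge L$ contributes on $\omega$. That part has norm at most $CR\,2^{-q}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{coupled}]
\textbf{Step 1:} \emph{Upper bounds.} The path $Y_k(t)=(1-t/\tau)Y_k(0)$ solves \eqref{mode} with $\|v_k\|_{L^2}\le C\lambda_k\tau^{-1/2}|Y_k(0)|$. So \eqref{modecost} holds with $r=1$ and $b=T$, uniformly for $\|A\|\le\mu$. We apply Proposition \ref{iter} in three cases.
\begin{itemize}
\item If $d>1$, \eqref{energy} allows $\Lambda_*=2\mu/(d-1)$, $\eta=\min\{1,(d-1)/2\}$ and $P=0$. Then $\Lambda\le C$.
\item If $d=1$ and $n\ge2$, take $\rho=n^{-1/(2n)}$ in Proposition \ref{decay}. This allows $\Lambda_*=2\mu n^{3/2}$, $\eta=1-\rho\ge c\,n^{-1}\log n$ and $P\le C\log n$. Then $\Lambda\le C(n/\log n)^2$.
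\item If $d<1$, take $\rho=d(1-\frac1{2n})$, so that $\rho^{-j}\le2d^{-j}$ for $j\le n$. This allows $\Lambda_*=Cd^{-n}$, $\eta=d/(2n)$ and $P\le Cn$. Then $\Lambda\le Cd^{-n}$.
\end{itemize}
In each case $\log\Cost^\mu\le C\sqrt\Lambda$, which is the stated bound.

\smallskip\noindent
\textbf{Step 2:} \emph{Lower bounds.} Let $A=\mu e_1e_n^*$. For $\re\xi>0$, put
\[
\zeta(\xi)=(\mu/\xi^2)^{1/n},\qquad \Upsilon(\xi)=\xi^2\big(\zeta(\xi)-d\big),
\]
with the principal branch. Since $\xi^2\zeta^n=\mu$, the vector $(1,\zeta,\dots,\zeta^{n-1})$ is an eigenvector of $-\xi^2\D^*+A^*$ with eigenvalue $\Upsilon(\xi)$. So the components
\[
z_j(t)=\zeta(\Xi)^{j-1}e^{-(T-t)\Upsilon(\Xi)}f_R,\qquad 1\le j\le n,
\]
define a complex solution of the adjoint system, and \eqref{obs} applies to it. Its first component gives $\|z(T)\|\ge\|f_R\|$. For large $R$ we have $|\zeta|\le1$ on the disc $|\xi-R|\le R/4$. Proposition \ref{packet} then yields
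\begin{equation}\label{final}
\Cost\ge(nT)^{-1/2}\exp\Big(c_0R-T\max_{|\xi-R|\le R/4}\big(-\re\Upsilon(\xi)\big)_+\Big).
\end{equation}

If $d=1$, take $R=\delta n/\log n$ with $\delta=c_0/(10T)$. For large $n$, we have $|1-\zeta|\le3n^{-1}\log n$ on the disc, and so $|\Upsilon|\le5\delta R$ there. By \eqref{final}, $\Cost\ge(nT)^{-1/2}e^{c_0R/2}$.

If $d<1$, take $R=\frac1{10}\sqrt\mu\,d^{-n/2}$. On the disc,
\[
\Upsilon(\xi)=\frac dn\,\xi^2\Big(\log\frac{100R^2}{\xi^2}+O(1/n)\Big).
\]
There $|\arg\xi^2|\le2\arcsin\frac14<\frac\pi6$. The logarithm has real part at least $\log64$, and its imaginary part has modulus less than $\frac\pi6$. Hence $\re\Upsilon>0$ on the disc for large $n$. By \eqref{final}, $\Cost\ge(nT)^{-1/2}e^{c_0R}$. This proves both lower bounds.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ALL} K. Agbo Bidi, T. Liard and P. Lissy, A Silverman--Meadows-type criterion for the null controllability of time-dependent coupled heat equations with non-diagonalizable diffusion matrices, arXiv:2611.12336.

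\bibitem{AFM} E. M. Ait Ben Hassi, M. Fadili and L. Maniar, Controllability of a system of degenerate parabolic equations with non-diagonalizable diffusion matrix, arXiv:1808.07524.

\bibitem{ABDG} F. Ammar-Khodja, A. Benabdallah, C. Dupaix and M. Gonz\'alez-Burgos, A Kalman rank condition for the localized distributed controllability of a class of linear parabolic systems, J. Evol. Equ. \textbf{9} (2009), 267--291.

\bibitem{BP} R. Buffe and K. D. Phung, A spectral inequality for degenerated operators and applications, arXiv:1803.07296.

\bibitem{BPS} R. Buffe, K. D. Phung and A. Slimani, An optimal spectral inequality for degenerate operators, SIAM J. Control Optim. \textbf{62} (2024).

\bibitem{CMV} P. Cannarsa, P. Martinez and J. Vancostenoble, The cost of controlling strongly degenerate parabolic equations, arXiv:1801.01380.

\bibitem{CGT} J. Cheeger, M. Gromov and M. Taylor, Finite propagation speed, kernel estimates for functions of the Laplace operator, and the geometry of complete Riemannian manifolds, J. Differential Geom. \textbf{17} (1982), 15--53.

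\bibitem{CL} X. Chen and K. Le Balc'h, Observability from measurable sets for strongly coupled parabolic systems, arXiv:2610.31876.

\bibitem{FGT} E. Fern\'andez-Cara, M. Gonz\'alez-Burgos and L. de Teresa, Controllability of linear and semilinear non-diagonalizable parabolic systems, ESAIM Control Optim. Calc. Var. \textbf{21} (2015), 1178--1204.

\bibitem{FOT} M. Fukushima, Y. Oshima and M. Takeda, Dirichlet Forms and Symmetric Markov Processes, 2nd ed., de Gruyter, 2011.

\bibitem{GLL} F. Gong, H. Li and D. Luo, A probabilistic proof of the fundamental gap conjecture via the coupling by reflection, Potential Anal. \textbf{44} (2016).

\bibitem{LR} G. Lebeau and L. Robbiano, Contr\^ole exact de l'\'equation de la chaleur, Comm. Partial Differential Equations \textbf{20} (1995), 335--356.

\bibitem{LZ} P. Lissy and E. Zuazua, Internal observability for coupled systems of linear partial differential equations, SIAM J. Control Optim. \textbf{57} (2019), 832--853.

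\bibitem{Ran} T. Ransford, Potential Theory in the Complex Plane, Cambridge University Press, 1995.

\bibitem{ST} E. B. Saff and V. Totik, Logarithmic Potentials with External Fields, Springer, 1997.

\bibitem{Sei} T. I. Seidman, How violent are fast controls?, Math. Control Signals Systems \textbf{1} (1988), 89--95.

\bibitem{Sik} A. Sikora, Riesz transform, Gaussian bounds and the method of wave equation, Math. Z. \textbf{247} (2004), 643--662.

\bibitem{Sze} G. Szeg\H{o}, Orthogonal Polynomials, 4th ed., American Mathematical Society, 1975.

\bibitem{TE} L. N. Trefethen and M. Embree, Spectra and Pseudospectra, Princeton University Press, 2005.

\bibitem{Zhu} X. Zhu, Sharp observability costs for strongly coupled parabolic systems with vanishing principal coupling, arXiv:2609.35087.

\end{thebibliography}

\end{document}
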